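# Polynomial-size eigenproblems solve only cutoff criteria in least-squares scaling of squared distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling is solved by one eigendecomposition, but it minimizes an error in inner products. Tsang and Pereira observed that one eigendecomposition still suffices if a multiple of the squared trace of the residual is added to this error: the eigenvalues are shifted by a common cutoff. We prove a converse. Fix any positive definite quadratic form in the residuals of the squared distances between $n$ points, and allow finitely many arithmetic operations, comparisons, radicals and eigendecompositions. Either the form is a cutoff criterion after a change of basis, or, for large $n$, its exact optimum in unrestricted dimension requires an eigenproblem of order $2^{\Omega(n^{1/36})}$. For the ordinary sum of squares in dimension $k$, with $n>5k(k+1)$, the least sufficient order on generic data is exactly the number of complex critical points. We show that this number is $(2k+1)^{n+O(k^2+k\log n)}$.

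## 1 Introduction

Multidimensional scaling represents $n$ items as points of a Euclidean space whose distances fit a table of dissimilarities [3]. The classical method [19] uses a single eigendecomposition and is exactly optimal for errors measured on inner products [11, 12]. It is not optimal for the *s-stress*, the sum of squared errors in the squared distances, which can even grow as dimensions are added [18, 20]. Tsang and Pereira [20] bounded the s-stress between two criteria that are minimized by shifting the eigenvalues by a cutoff. They left open which eigenvectors the true optimum should use. In practice the s-stress is minimized iteratively [6, 16].

We ask which criteria can be minimized exactly by eigendecompositions at all. The criterion may be any fixed positive definite quadratic form in the residuals of the squared distances. The algorithm may diagonalize any finite number of auxiliary matrices, each built from earlier results by arithmetic and radicals.

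Our main result, Theorem 6, is a dichotomy. The cutoff criteria, taken in an arbitrary basis, need one eigenproblem of order $n-1$. For large $n$, every other criterion needs order $2^{\Omega(n^{1/36})}$, both in a suitable prescribed dimension and in the convex problem where the dimension is unrestricted. For the s-stress we obtain much sharper results (Theorems 8–10). If $n>5k(k+1)$, the order needed in dimension $k$ equals the number of complex critical points, which is $(2k+1)^n$ up to polynomial factors when $k$ is fixed. For large $n$, the order is at least exponential in every dimension $1\le k\le n-2$. These lower bounds also apply to finding the optimal eigenvectors. They concern exact solutions on generic data, and do not limit approximation.

The closest earlier work counts critical points. For the s-stress on a line this was done in [1, 5]; we know of no earlier determination of the growth rate for $k\ge2$. The dependence of such counts on the inner product is studied in [10, 15]. Counting alone cannot settle our question, since classical scaling itself has $\binom{n-1}{k}$ critical points. We therefore use Galois groups, as Bajaj [2] did to exclude radicals and Nistér, Hartley and Stewénius [14] did to exclude small eigenproblems in computer vision.

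## 2 Preliminaries

Let $n\ge4$, let $J$ be the matrix of ones, and put $P=I-J/n$. The input $D=[d_{ij}^2]$ is double-centred to $B=-\frac12PDP$. This is a linear bijection from the symmetric matrices with zero diagonal onto the space $\mathcal S$ of symmetric matrices with zero row sums. We regard the latter as operators on $V=\vec 1^{\,\perp}$, and write
$$m=\dim V=n-1,\qquad d=\dim\mathcal S=\tbinom{m+1}2,\qquad \langle G,H\rangle=\operatorname{tr}(GH).$$

A centred configuration in $\mathbb R^k$ is an $n\times k$ matrix $X$ whose rows are the points. Its Gram matrix is $G=XX^T$ and its residual is $R=[r_{ij}]=B-G$. A *criterion* is a positive definite quadratic form $q(R)=\langle R,Q(R)\rangle$, with $Q$ self-adjoint on $\mathcal S$. By [20], the s-stress is the case $(\alpha,\beta,\gamma)=(2n,2,4)$ of
$$q(R)=\alpha\sum_i r_{ii}^2+\beta(\operatorname{tr}R)^2+\gamma\operatorname{tr}(R^2).\tag{1}$$

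Take $u=e_1-e_2$ and $w=e_3-e_4$. Evaluating (1) at $uw^T+wu^T$ and at $uu^T-ww^T$ shows that its three terms are independent, and that a criterion has $\gamma>0$ and $\alpha+2\gamma>0$. Two pairs of items can share zero, one or two items, so the forms invariant under relabelling make up a space of dimension three. Hence (1) lists all of them.

We call $q$ a *cutoff criterion* if, for some positive definite $W$ on $V$,
$$q(R)=\beta(\operatorname{tr}WR)^2+\gamma\operatorname{tr}(WRWR).\tag{2}$$
The substitution $R\mapsto W^{1/2}RW^{1/2}$ reduces this to $W=I$, and traceless $R$ show that $\gamma>0$. Once the spectrum of $G$ is fixed, so is the first term, and the second is least when $G$ shares the ordered eigenvectors of $B$. What remains is a convex quadratic program in the eigenvalues. If $\lambda_1\ge\dots\ge\lambda_m$ are those of $B$, its solution is the rule of [20]:
$$\lambda_i'=\max(\lambda_i-c,0)\quad(i\le k),\qquad \gamma c=-\beta\operatorname{tr}R.$$
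We find $c$ by trying each possible number of positive $\lambda_i'$.

To study other criteria we complexify, keeping all products bilinear. Let $1\le k\le m-1$. The matrices $G=XX^T$ of rank $k$ form a smooth irreducible variety $\mathcal R_k$ of dimension $km-\binom k2$, with tangent vectors $v=X\Xi^T+\Xi X^T$. Put $S=Q(B-G)$. Along $X+t\Xi$ the error is
$$q(B-G)-2t\langle S,v\rangle+t^2\big(q(v)-2\langle S,\Xi\Xi^T\rangle\big)+2t^3\langle Q(v),\Xi\Xi^T\rangle+O(t^4).\tag{3}$$
Thus $G$ is critical exactly when $SG=0$. We then call the coefficient of $t^2$ the Hessian. The vector $v$ is a null vector of the Hessian exactly when
$$S\Xi=Q(v)X,\qquad\text{equivalently}\qquad Sv=Q(v)G.\tag{4}$$

The pairs $(B,G)$ with $G$ critical form an affine bundle $\mathcal E$ over $\mathcal R_k$. It is smooth and irreducible of dimension $d$. Its projection to $B$ is a local isomorphism exactly where the Hessian is nondegenerate, as happens at a real $B=G$. Outside a hypersurface $\Delta\subset\mathcal S$, the projection is therefore a finite covering. Let $N=N(q,k)$ be its number of sheets, the Euclidean distance degree of [5], and let $\Gamma(q,k)$ be its monodromy group. This group is transitive because $\mathcal E$ is irreducible.

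## 3 Closed-form solutions

A *spectral algorithm of order $M$* is a finite program with finitely many real constants. It may perform arithmetic and comparisons, extract roots of any index, and obtain the eigenvalues of any matrix of order at most $M$ whose entries it has computed. Eigenvectors follow by elimination and square roots. The number of steps may depend on the input, but must be finite. Let $M(q,k)$ be the least order of an algorithm that outputs a critical point of rank $k$ on some set of inputs of positive measure.

On each sheet, the critical value $h(B)=q(B-G(B))$ satisfies
$$dh=2\langle Q(B-G),dB\rangle.\tag{5}$$
Different sheets thus have different values at a general $B$. These values are the roots of a polynomial of degree $N$ with coefficients rational in $B$, and $G$ is a rational function of $B$ and $h$. One companion matrix then yields every critical point for almost every input, so $M\le N$. We also see that finding the optimal value is as hard as finding $G$. So is finding the optimal eigenvectors, because $G$ is obtained from its column space by linear least squares.

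Lower bounds on $M(q,k)$ apply wherever the optimum has rank exactly $k$, and there are two natural supplies of such inputs. First let $B$ be positive definite on $V$. If an optimum in dimension $k$ had smaller rank, then adding $\varepsilon xx^T$ would show $S\preceq0$, and scaling would show $\langle S,G\rangle=0$. We would get $q(B-G)=\langle S,B\rangle\le0$, which is impossible.

Second, let $k\ge2$. Take $G\succeq0$ of rank $k$ whose points satisfy all triangle inequalities strictly, and a small $S\preceq0$ of rank $m-k$ with $SG=0$. At $B=G+Q^{-1}(S)$ the Hessian is positive definite. Every nearby input thus has a critical point of rank $k$ with $G\succeq0$ and $S\preceq0$. These are the optimality conditions for the convex problem of unrestricted dimension.

**Lemma 1.** *Let $1\le k\le n-2$. For the distances of any $n$ affinely independent points, every optimum in dimension $k$ has rank $k$. If $k\ge2$, there is also a nonempty open set of metrics whose optimum in unrestricted dimension has rank $k$.*

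Consider a family of holomorphic functions depending on a vector of parameters. We say that it *shuffles $t$ points* if some member has $t$ nondegenerate critical points which can be continued along finitely many loops of parameters, staying nondegenerate, so as to return permuted by generators of the symmetric group $\mathfrak S_t$. The same definition applies to square systems of equations.

The implicit function theorem, applied along these compact paths, gives two stability properties. The loops can be moved off any proper algebraic subset of the parameters. Also, if a sequence of families converges uniformly on compact sets to one that shuffles $t$ points, then all its late members do so. For any complex quadratic form $p$, we say that $(p,k)$ shuffles $t$ points if the family $p(G)-2\langle A,G\rangle$ on $\mathcal R_k$, with parameter $A$, does. For a criterion, $A=Q(B)$.

Suppose that $(q,k)$ shuffles $t\ge5$ points, so that the alternating group $\mathfrak A_t$ is a quotient of a subgroup of $\Gamma$. Take an algorithm of order less than $t$. Let $F$ be the algebraic closure of the field generated by its constants and the coefficients of $q$. Almost every $B$ has coordinates algebraically independent over $F$. For such $B$, the Galois group of the critical points over $F(B)$ is $\Gamma$ [7].

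The computed numbers lie in a tower over $F(B)$ in which each step adjoins a radical or the roots of a polynomial of degree less than $t$. Adjoining conjugates as we go, we may assume that the top field is Galois over $F(B)$. Each composition factor of its group is cyclic or has order at most $(t-1)!$. If this field contained one critical point, it would contain them all by transitivity. The simple group $\mathfrak A_t$ would then be a quotient of a subgroup of one of these factors, although $t!/2>(t-1)!$. We conclude:

**Lemma 2.** *If $q$ is a criterion and $(q,k)$ shuffles $t\ge5$ points, then $M(q,k)\ge t$.*

Shuffling can be detected on smaller problems. For a complex $m\times r$ matrix $Z$, define a form on symmetric $r\times r$ matrices by $(q\circ Z)(G)=q(ZGZ^T)$. Let $\mathcal X_r$ be the closure of the set of all these forms. It is an irreducible variety, stable under $GL_r(\mathbb C)$.

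Let $k<r\le m$, and let $Z$ have rank $r$. After a change of basis, $Z$ is the inclusion of the first $r$ coordinates. Split $X$ accordingly into blocks $X_1$ and $X_2$, and take $A$ supported in the first block. Add the term $\varepsilon^{-2}\operatorname{tr}(X_2X_2^T)$, which is linear in $G$, and replace $X_2$ by $\varepsilon X_2$. As $\varepsilon\to0$, the function tends to
$$(q\circ Z)(X_1X_1^T)-2\langle A,X_1X_1^T\rangle+\operatorname{tr}(X_2X_2^T).$$
Each nondegenerate critical point for $q\circ Z$ gives one of this limit, with $X_2=0$. Matrices $Z$ of rank $r$ are dense, so two applications of stability give the following.

**Lemma 3.** *If $k<r\le m$, $p\in\mathcal X_r$ and $(p,k)$ shuffles $t$ points, then so does $(q,k)$.*

## 4 Nearly round criteria

Call a form *round* if it equals $\beta(\operatorname{tr}G)^2+\gamma\operatorname{tr}(G^2)$; these are the orthogonally invariant forms. We will find a round form in $\mathcal X_r$, and then treat an arbitrary criterion as a small perturbation of it. Round sections of polynomials are studied by topological methods in [4]. Here we use three algebraic tools.

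First, the *strength* of a homogeneous polynomial is the least number of products of two forms of positive degree that sum to it. A complex quartic whose gradient vanishes on a set of codimension $s$ has strength at most $3s$. This is [8, Theorem 1.4], which sharpens a theorem of Schmidt [17].

Second, any $t$ real bilinear forms on $\mathbb R^\ell$ become multiples of the dot product on a common subspace of dimension at least $\ell/((2t+1)(t+1))$. The argument is that of [9]. Greedily choose at least $\ell/(2t+1)$ orthonormal vectors $f_i$ on which all the forms are diagonal. Each $f_i$ gives a point of $\mathbb R^t$, its list of diagonal values. Tverberg's theorem splits these points into the required number of parts with a common point in their convex hulls. If $\theta_i$ are the convex weights, the vectors $\sum\sqrt{\theta_i}f_i$, one for each part, span the subspace.

Third, the quadratic forms on symmetric $r\times r$ matrices split into two inequivalent irreducible $GL_r$-modules [21]. They are spanned by the forms
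$$(a^TGa)^2\qquad\text{and}\qquad(a^TGa)(b^TGb)-(a^TGb)^2\tag{6}$$
respectively. The resulting decomposition $q=q^1+q^2$ commutes with composition by $Z$.

Let $r\ge4$, and let $U\subseteq V$ be a real subspace of dimension $\ell>r^4$. Let $\mathcal I$ be the set of $i$ for which $q^i$ is not round on $U$. For matrices $Z$ with $r$ columns in $U\otimes\mathbb C$, consider
$$\Theta(Z)=\big(Z^TZ,\ (q^i\circ Z)_{i\in\mathcal I}\big).$$
Its target, the sum of the symmetric matrices and the modules indexed by $\mathcal I$, has dimension at most $r^4$.

Suppose that $\Theta$ has dense image. Take a real orthonormal $Z_0$, and let $q_0$ be the average of $q\circ Z_0$ over the real orthogonal group. This form is round and positive definite. Choose $Z_\nu$ with $\Theta(Z_\nu)\to(I,(q_0^i)_{i\in\mathcal I})$. For $i\notin\mathcal I$, the form $q^i\circ Z$ is a polynomial function of $Z^TZ$, so $q^i\circ Z_\nu\to q^i\circ Z_0=q^i_0$. Hence $q_0\in\mathcal X_r$.

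Suppose instead that the image is not dense. Every $Z$ is then a critical point of some nontrivial linear combination of the coordinates of $\Theta$. By counting dimensions, one fixed combination $F_4+F_2$, split by degree, has a critical set of codimension at most $r^4$. It must involve the quartic coordinates, since a nonzero form $\operatorname{tr}(\Lambda Z^TZ)$ has a critical set of codimension at least $\ell$. The points at infinity of the critical set satisfy $\nabla F_4=0$. Thus $F_4$ has strength at most $3r^4$, and so does each translate $F_4(Zg)$ with $g\in GL_r$.

By irreducibility, there is an $i\in\mathcal I$ such that every coordinate of $q^i\circ Z$ is a combination of at most $r^4$ translates. In particular, writing $q^i(\cdot,\cdot)$ for the polarization, the four-linear form
$$q^i(z_1z_2^T+z_2z_1^T,\ z_3z_4^T+z_4z_3^T)$$
has strength at most $3r^8$. Taking multilinear parts expresses it as a sum of $O(r^8)$ products, each linear times trilinear or bilinear times bilinear. Pass to the common real kernel of the linear factors, and apply the second tool to the real and imaginary parts of the bilinear factors. Provided $\ell$ exceeds a large constant times $r^{16}$, we obtain a subspace of dimension $\Omega(\ell/r^{16})$ on which the four-linear form is a combination of products of dot products. There $q^i$ is round.

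Starting from $U=V$, this second case can occur at most twice, since $\Theta$ has dense image when $\mathcal I$ is empty.

**Lemma 4.** *There is an absolute constant $C_0$ such that, if $r\ge4$ and $m\ge C_0r^{36}$, then $\mathcal X_r$ contains a positive definite round form $q_0$.*

Now let $r\ge6$, and suppose that $q$ is not a cutoff criterion. Let $\mathcal C$ be the set of forms (2) on $r\times r$ matrices with complex coefficients and invertible complex symmetric $W$. We claim that $\mathcal X_r\not\subseteq\overline{\mathcal C}$.

A positive definite limit $p$ of forms in $\mathcal C$ is itself a cutoff criterion. Indeed, normalize $\beta_\nu+\gamma_\nu=1$. Then $(x^TW_\nu x)^2\to p(xx^T)$, so a subsequence of $\pm W_\nu$ tends to a real positive definite matrix. The coefficients converge too, because the two terms of (2) are independent.

If the claim failed, $q$ would therefore be a cutoff criterion on every real $r$-dimensional subspace. The function $\sqrt{q(xx^T)}$ would satisfy the parallelogram law, and so equal $x^TWx$ for one $W$ on all of $V$. With $\beta+\gamma=1$, the coefficient $\beta$ of a subspace is determined by any plane in it. Any two planes lie in a common $r$-dimensional subspace, so $\beta$ is constant. Then (2) holds on all matrices of rank at most two, and hence everywhere by polarization. This contradiction proves the claim. Since $\mathcal X_r$ is irreducible, $q_0$ is a limit of forms in $\mathcal X_r\setminus\mathcal C$.

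We next put these forms in a normal form. Let $\mathcal K$ be the space of forms $\operatorname{tr}(A_1G^2)+\operatorname{tr}(G)\langle A_2,G\rangle$, with $A_1,A_2$ symmetric. Call independent vectors $u,w$ an *isotropic pair* if $u^Tu=u^Tw=w^Tw=0$. By Witt's theorem, these pairs form one orbit of the irreducible group $SO_r(\mathbb C)$. We have
$$K\in\mathcal K\iff K(uu^T,ww^T)=0\text{ for every isotropic pair.}\tag{7}$$
The forward implication is immediate. For the converse, the quotient by $\mathcal K$ is the sum of the traceless parts of the two modules (6), which are inequivalent and irreducible under the orthogonal group [21]. The forms satisfying the right side of (7) make up a submodule. Its image contains neither summand, since general forms of either type (6) violate the condition.

Fix a complement $\mathcal K'$ to $\mathcal K$. For traceless symmetric $E,Y$ and $K\in\mathcal K'$, consider the form
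$$\big[\beta(\operatorname{tr}G)^2+\gamma\operatorname{tr}(G^2)+2\operatorname{tr}(G)\langle E,G\rangle+K(G)\big]\circ(I+Y).$$
At $q_0$, its derivative in $Y$ is $4\gamma\operatorname{tr}(YG^2)+4\beta\operatorname{tr}(G)\langle Y,G\rangle$. As $\gamma>0$, the derivative in all the parameters is onto, so every form near $q_0$ can be written this way. We may drop $Y$, because $\mathcal X_r$ is stable under $GL_r$. Forms outside $\mathcal C$ have $(E,K)\ne0$. Put $\eta=\max(\|E\|,\|K\|^{1/2})$, and pass to a subsequence along which $(E/\eta,K/\eta^2)$ converges. Call its nonzero limit $(E,K)$ again.

If $E=0$, then $K\notin\mathcal K$. If $E\ne0$, then $E$ is not a multiple of $I$, so neither $u^TEu$ nor $w^TEw$ vanishes identically on isotropic pairs. By (7), $\langle E,G\rangle^2\notin\mathcal K$. In both cases we reach the following conclusion.

**Lemma 5.** *Let $r\ge6$ and $m\ge C_0r^{36}$, and suppose that the criterion $q$ is not a cutoff criterion. Then $\mathcal X_r$ contains forms*
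$$q_\nu(G)=\beta_\nu(\operatorname{tr}G)^2+\gamma_\nu\operatorname{tr}(G^2)+2\eta_\nu\operatorname{tr}(G)\langle E_\nu,G\rangle+\eta_\nu^2K_\nu(G),$$
*with $0<\eta_\nu\to0$ and $(\beta_\nu,\gamma_\nu,E_\nu,K_\nu)\to(\beta,\gamma,E,K)$. Their limit $q_0$ is positive definite, and $K-\kappa\langle E,\cdot\rangle^2$ lies in $\mathcal K$ for at most one $\kappa$.*

## 5 Classification of criteria

The mechanism is easiest to see in a model. Let $k\ge2$, and let $[c_{ab}]$ be a symmetric $k\times k$ matrix with no zero entry off the diagonal. On $(\mathbb C\setminus0)^k$, consider the family
$$\sum_{a,b}c_{ab}z_az_b-2\sum_a\Big(h_az_a+\frac{g_a}{z_a}\Big)\tag{8}$$
with parameters $h,g$. The substitutions $h_a=1/\lambda_a$, $g_a=\rho_a^2/\lambda_a$ and $z_a=\rho_ay_a$ turn its critical equations into
$$y_a^2\Big(1-\lambda_a\sum_bc_{ab}\rho_by_b\Big)=1\qquad(1\le a\le k).$$
This system makes sense for all $(\lambda,\rho)$. At $\lambda=0$ its solutions are the vertices of the cube $\{\pm1\}^k$, which are nondegenerate for every $\rho$.

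Fix $a$, and move $\rho$ so that $\rho_a=0$ and $c_{ab}\rho_b=2^b$ for $b\ne a$. If we now vary only $\lambda_a$, the other coordinates keep their signs $\sigma_b$, while
$$y_a^2=\frac1{1-\lambda_af_\sigma},\qquad f_\sigma=\sum_{b\ne a}2^b\sigma_b.$$
The numbers $f_\sigma$ are distinct and nonzero. A loop of $\lambda_a$ around a single $1/f_\sigma$ therefore exchanges the ends of one edge of the cube and fixes all other vertices. The cube is connected, so these transpositions generate its full symmetric group. Moving the loops off $\prod\lambda_a\rho_a=0$, we find that (8) shuffles $2^k$ points.

We now extract (8) from Lemma 5. Let $4\le2k\le r$, and put
$$C=\operatorname{diag}(1,1,2,2,\dots,k,k,0,\dots,0),\qquad\tau=1+2+\dots+k.$$
For any symmetric $H$, the function
$$F_\nu(G)=\beta_\nu(\operatorname{tr}G-\tau)^2+\gamma_\nu\operatorname{tr}\big((G-C)^2\big)+2\eta_\nu(\operatorname{tr}G-\tau)\langle E_\nu,G\rangle+\eta_\nu^2\big(K_\nu(G)-\langle H,G\rangle\big)$$
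differs from $q_\nu$ by an affine function. Let $\mathcal O\subset\mathcal R_k$ be the set of matrices $G=\sum_a a\,x_ax_a^T$, where $x_a,y_a$ is a complex orthonormal basis of the $a$th coordinate plane. On $\mathcal O$ we have $\operatorname{tr}G=\tau$ and $(C-G)G=0$. The sum of the first two terms of $F_\nu$ is thus constant and critical along $\mathcal O$.

A complement to the tangent space of $\mathcal O$ consists of the vectors
$$v=v_0+\sum_{a,e}t_{ae}(x_ae^T+ex_a^T).$$
Here $v_0$ has its column space in that of $G$, and $e$ runs over the $y_b$ with $b\ne a$ and the last $r-2k$ coordinate vectors. Write $Ce=b(e)e$. By (3), the Hessian of the first two terms tends to
$$\mathcal H(v)=q_0(v_0)+2\gamma\sum_{a,e}\Big(1-\frac{b(e)}a\Big)t_{ae}^2,$$
which is nondegenerate.

Use $(G,v)$ as coordinates near $\mathcal O$, representing the matrix of rank $k$ whose orthogonal projection onto the tangent space at $G$ is $G+\eta_\nu v$. After subtracting a constant and dividing by $\eta_\nu^2$, the function $F_\nu$ converges uniformly on compact sets to
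$$\mathcal H(v)+2\langle E,G\rangle\operatorname{tr}v+K(G)-\langle H,G\rangle.$$
This is stationary in $v$ only at $v=-\langle E,G\rangle(\gamma+k\beta)^{-1}\sum_ax_ax_a^T$. Note that $\gamma+k\beta>0$, as $q_0$ is positive on projections of rank $k$. Eliminating $v$ preserves nondegenerate critical points, and leaves the following family on $\mathcal O$:
$$\widetilde K(G)-\langle H,G\rangle,\qquad\widetilde K=K-\frac{k}{\gamma+k\beta}\langle E,\cdot\rangle^2.\tag{9}$$
The numbers $k/(\gamma+k\beta)$ are distinct for distinct $k$. By Lemma 5, $\widetilde K\notin\mathcal K$ for all but at most one $k$, and we assume this from now on.

Put $u_a=\frac12(e_{2a-1}+ie_{2a})$. Then $\mathcal O$ is parametrized bijectively by
$$G=\tfrac12C+\sum_aa\big(z_au_au_a^T+z_a^{-1}\bar u_a\bar u_a^T\big),\qquad z\in(\mathbb C\setminus0)^k.$$
The function (9) becomes a quadratic polynomial in the $z_a$ and $z_a^{-1}$, and $H$ allows us to choose its linear coefficients freely. Replace $z$ by $z/\delta$, multiply by $\delta^2$, and rescale those coefficients. As $\delta\to0$, we obtain (8) with
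$$c_{ab}=ab\,\widetilde K(u_au_a^T,u_bu_b^T).$$
For $a\ne b$, the vectors $u_a,u_b$ are an isotropic pair. By (7), composing all the $q_\nu$ with one general element of $SO_r(\mathbb C)$ makes all these $c_{ab}$ nonzero, and it leaves the round terms unchanged.

By stability, (9) shuffles $2^k$ points, and hence so does $(q_\nu,k)$ for large $\nu$. Lemma 3 passes this to $(q,k)$. We take $r=2\lfloor cn^{1/36}\rfloor$ with $c$ small, and apply Lemmas 1 and 2. Together with Section 2, this proves our main result.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for every criterion $q$ on $n$ points.*

1. *If $q$ is a cutoff criterion, then one eigendecomposition of order $n-1$ yields an optimum, for every input and in every dimension.*
2. *Otherwise $M(q,k)\ge2^k$ for every $k$ with $3\le k\le cn^{1/36}$, with at most one exception. In particular, for large $n$ there is a nonempty open set of metrics, on almost all of which any given spectral algorithm of order less than $2^{cn^{1/36}-2}$ fails to find the optimum in unrestricted dimension.*

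## 6 Least-squares error

For the s-stress we can find the whole monodromy group. Throughout this section, $q$ is a criterion (1) with $\alpha\ne0$, and $n>5k(k+1)$. Following the strategy of [7], we show that $\Gamma$ is doubly transitive and contains a transposition.

Let $r\le2k$. Call $Z\in V^r$ *free* if $Q(Z\Lambda Z^T)Zw\ne0$ for every nonzero symmetric $\Lambda$ and every nonzero $w$. A free $Z$ has rank $r$, and freeness then depends only on its column space.

If $Q(xx^T)x=0$, all coordinates of $x$ are roots of one cubic $\alpha t^3+at+b$. Such $x$ therefore form a cone of dimension at most two. Given $\Lambda$ and $w$, choose $e$ with $(e^T\Lambda e)(e^Tw)\ne0$. The cone $Q(Z\Lambda Z^T)Zw=0$ meets the linear space of matrices $xe^T$ in a set of codimension at least $m-2$, so it has codimension at least $m-2$ itself. Letting $\Lambda$ and $w$ vary up to scale, we see that the non-free $Z$ form a closed set of codimension at least
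$$m-\tbinom{r+1}2-r\ \ge\ m-2k^2-3k\ \ge\ k^2+2.\tag{10}$$

Let $Z$ be free and let $\Omega$ be symmetric and invertible. Suppose that a symmetric $\Lambda$ satisfies
$$Q(Z\Lambda Z^T)Z\Omega+Q(Z\Omega Z^T)Z\Lambda=0.\tag{11}$$
Choose $w\ne0$ with $\Lambda w=\lambda\Omega w$. Applying (11) to $w$ gives $Q(Z(\Lambda+\lambda\Omega)Z^T)Z\Omega w=0$, so $\Lambda=-\lambda\Omega$. This forces $\lambda=0$ and $\Lambda=0$. Moreover, the left side of (11) is half the gradient of $\langle\Lambda,\Psi(Z)\rangle$, where $\Psi(Z)=Z^TQ(Z\Omega Z^T)Z$.

**Lemma 7.** *At a free $Z$, equation (11) implies $\Lambda=0$, and $\Psi$ is a submersion onto the symmetric $r\times r$ matrices.*

Next we show that the matrices we need are free. Consider an irreducible family, of dimension at least $d$, of triples $(B,G,H)$ with $(B,G)\in\mathcal E$. Suppose that $H$ is throughout either a second critical point of rank $k$ or a nonzero null vector at $G$. Let $U$ be the sum of the column spaces of $G$ and $H$, and let $r$ be its general dimension.

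Given $U$, each of $G$ and $H$ has at most $kr-\binom k2$ parameters. Given $G$ and $H$, the critical equations and (4) determine $Q(B)$ on $U$, leaving at most $\binom{m-r+1}2$ parameters for $B$. The spaces $U$ therefore have codimension at most
$$2kr-k(k-1)-\tbinom{r+1}2=k^2-\tbinom{2k-r}2\le k^2$$
in their Grassmannian. By (10), the general $U$ is free.

It follows that $r=2k$. For two critical points, a common nonzero vector $u$ of their column spaces would give $Q(G-H)u=0$. For a null vector, $U$ is spanned by $X$ and $\Xi$. If $r<2k$, then $\Xi w$ lies in the column space of $X$ for some $w\ne0$, and (4) gives $Q(H)Xw=0$. Either equation contradicts freeness.

We can now prove double transitivity. Let $Z=[X\ X']$ have rank $2k$, and put $G'=X'X'^T$. Both $G$ and $G'$ are critical when $Q(B)Z=[Q(G)X\ \ Q(G')X']$. A symmetric solution $Q(B)$ exists exactly when
$$X^TQ(G-G')X'=0,$$
and the solutions then form an affine space of constant dimension. These $k^2$ equations are the off-diagonal block of $\Psi$ for $\Omega=\operatorname{diag}(I,-I)$. By (10) and Lemma 7, they define a complete intersection in $V^{2k}$ that is nonsingular in codimension one. It is normal by Serre's criterion, and connected because it is a cone, so it is irreducible.

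The triples $(B,G,G')$ with $Z$ free thus form an irreducible family. By the preceding count, they are dense in the space of all triples with $B\notin\Delta$ and $G\ne G'$. That space is therefore connected, which is double transitivity.

To find a transposition we first find a fold. Take a real $G\succeq0$ of rank $k$ and a nonzero $S\succeq0$ with $SG=0$. Along $B=G+tQ^{-1}(S)$, the Hessian starts positive definite and eventually takes negative values. Its degeneracy locus is thus a nonempty hypersurface of $\mathcal E$. Choose a component, and let $\nu$ be the general nullity on it. The triples $(B,G,v)$ with $v$ a nonzero null vector form a family of dimension $d-1+\nu$, so in general $Z=[X\ \Xi]$ is free.

Here $v=Z\Omega Z^T$ with $\Omega=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. A symmetric $S$ with $SX=0$ satisfying (4) exists exactly when $X^TQ(v)X=0$ and $\Xi^TQ(v)X$ is symmetric. These are $k^2$ independent linear conditions on $\Psi(Z)$. Each pair $(G,v)$ comes from a family of $Z$ of dimension $k(k-1)$. By Lemma 7, the triples with $Z$ free have dimension at most
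$$2km-k^2+\tbinom{m-2k+1}2-k(k-1)=d.$$
Hence $\nu=1$. The further condition $\operatorname{tr}(\Xi^TQ(v)\Xi)=0$ is independent of the others and would lower the dimension, so in general the cubic term of (3) is nonzero.

Near such a point we may solve all but one of the critical equations. The last has an ordinary double root, and its derivative in $B$ is a nonzero multiple of $\langle Q(v),\cdot\rangle$. Thus exactly two sheets meet there, over a smooth hypersurface whose normal with respect to $q$ is $v$. This hypersurface is part of $\Delta$, and we may assume that $\Delta$ is smooth at our point.

It remains to see that a small loop around this hypersurface moves no other sheet. Take local coordinates $(t,s_1,\dots,s_{d-1})$ with $\Delta=\{t=0\}$, and expand a moved sheet as a Puiseux series $G'=\sum_eG_e(s)t^e$. Let $e$ be its least exponent that is not a nonnegative integer. By (5), the form $\langle Q(G'),dB\rangle$ is closed. Comparing coefficients of $t^{e-1}$ in
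$$\partial_t\langle Q(G'),\partial_{s_j}B\rangle=\partial_{s_j}\langle Q(G'),\partial_tB\rangle$$
shows that $G_e$ is normal to $\Delta$. For general $s$, it is therefore a nonzero multiple of $v$, and has rank $2k$. If $e$ were negative, $G_e$ would be the leading coefficient and would have rank at most $k$. So $e>0$, and the sheet has a finite limit $G_0$.

Let $G''$ be the continuation of $G'$ around the loop. The matrix $[G'\ \ t^{-e}(G'-G'')]$ has rank at most $2k$. Letting $t\to0$ shows that the column space of $G_0$ lies in that of $v$. The coefficient of $t^e$ in $Q(B-G')G'=0$ gives $Q(B-G_0)v=Q(v)G_0$. Subtracting (4) at the fold $G$, we obtain
$$Q(G-G_0)v+Q(v)(G-G_0)=0.$$
Writing $G-G_0=Z\Lambda Z^T$ turns this into (11), so $G_0=G$. Every moved sheet is thus one of the two at the fold, and the loop is a transposition. A doubly transitive group that contains one transposition contains them all. The next section exhibits at least $n>5$ critical points, so Lemma 2 applies.

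**Theorem 8.** *For a criterion (1) with $\alpha\ne0$, and $n>5k(k+1)$, we have $\Gamma(q,k)=\mathfrak S_N$ and $M(q,k)=N(q,k)$.*

## 7 Degree bounds

We keep a criterion (1) with $\alpha\ne0$, and first bound $N$ from above for all $1\le k\le n-2$. If $\Phi$ retains only the diagonal of a matrix, then
$$Q(R)=\alpha P\Phi(R)P+\beta(\operatorname{tr}R)P+\gamma R.$$
For general $B$, every critical point has $k$ distinct nonzero eigenvalues $c_a$, because $\mathcal E$ is irreducible. It then has $2^kk!$ factorizations $XX^T$ with orthogonal columns. Each gives a solution of the square system
$$(Q(B)X)_{ia}=(y_i+\gamma c_a)x_{ia}-\mu_a,\qquad\sum_ix_{ia}=0,$$
$$y_i=\alpha\sum_ax_{ia}^2+\beta\sum_{j,a}x_{ja}^2,\qquad c_a=\sum_ix_{ia}^2.$$
These solutions are isolated. Indeed, at a nearby solution the columns of $X$ are eigenvectors of the symmetric matrix $Q(B)-P\operatorname{diag}(y)P$ with distinct eigenvalues. They are thus orthogonal, and again factor one of the finitely many critical points.

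Apply the multihomogeneous Bézout bound [13], with $(X,\mu)$ as one group of variables and each $y_i$ and $c_a$ as a group of its own. The bound is a sum over the ways of assigning to the $y_i$ and $c_a$ distinct equations containing them. Each term is the product of the degrees in $(X,\mu)$ of the unassigned equations. A variable $y_i$ takes either its defining equation or one of $k$ others, and in the latter case it leaves a quadratic unassigned. It thus contributes a factor of at most $1+2k$. Likewise each $c_a$ contributes at most $1+2n$. Therefore $2^kk!\,N\le(2k+1)^n(2n+1)^k$.

For the lower bound we exhibit real critical points. Choose distinct positive integers $n_1,\dots,n_k$ with $n_0=n-2\sum_an_a>0$. Place $n_0$ points at the origin, and $n_a$ points at each of $\pm\rho_ae_a$, where $\rho_a^2=1/(\alpha+2\gamma n_a)$. Define $B$ by $Q(B)=(1+\beta\operatorname{tr}G)P$. Then
$$S=P-\alpha P\Phi(G)P-\gamma G,\qquad SX=0.$$
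We have $(1+\beta\operatorname{tr}G)\operatorname{tr}G=q(G)>0$, and $Q(P)$ is a positive multiple of $P$. So $B$ is a positive multiple of $P$, and the input is a regular simplex.

Split the tangent space into the directions with $\Xi$ in the column space of $X$ and those with $X^T\Xi=0$. On the first part the Hessian is $q$, which is positive definite. The cross terms are multiples of the diagonal entries of $X^T\Xi$, and so vanish. On the second part, (3) gives
$$2\alpha\sum_b\sum_i\omega_{ib}\,\xi_{ib}^2,\qquad\omega_{ib}=2x_{ib}^2+G_{ii}-\rho_b^2\ne0.$$
Each column of $\Xi$ ranges over the orthogonal complement of $\vec1$ and the columns of $X$. The $b$th diagonal form is nondegenerate there exactly when its inverse is nondegenerate on the span of those $k+1$ vectors. By symmetry, the inverse is diagonal in that basis, and only its entry $\sum_i1/\omega_{ib}$ can vanish. Multiplying this entry by $\rho_b^2$, we find that the critical point is nondegenerate if
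$$n_b-n_0+\sum_{a\ne b}\frac{n_a(\alpha/\gamma+2n_a)}{n_b-n_a}\ne0\qquad(1\le b\le k),\tag{12}$$
where $a$ runs from $1$ to $k$.

Take $n_a=p+a$. The left side of (12) is then a polynomial in $p$ of degree at most two. Its quadratic coefficient is $2\sum_{a\ne b}1/(b-a)$, and when this vanishes the linear coefficient is $5-2k\ne0$. At most $2k$ values of $p$ are thus excluded. When $n>5k(k+1)$, we can choose an admissible $p\ge1$ with
$$n-5k(k+1)\le(2k+1)p\le n-k(k+1),$$
and then $n_0\ge p$.

Relabelling the points preserves the input. Since the $n_a$ are distinct, two labellings have the same Gram matrix only if they differ by reflections of the axes. We obtain
$$\frac{n!}{2^k\,n_0!\,(n_1!\cdots n_k!)^2}\tag{13}$$
real nondegenerate critical points, all of which persist for nearby inputs. This number is at least $\binom n{n_0}\ge n$. Its multinomial coefficient is at least the one with $2k+1$ parts equal to $p$, which is the largest of at most $n^{2k}$ terms summing to $(2k+1)^{(2k+1)p}$. In conclusion:

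**Theorem 9.** *For a criterion (1) with $\alpha\ne0$, and $n>5k(k+1)$,*
$$\frac{(2k+1)^{n-5k(k+1)}}{(2n^2)^k}\le N(q,k)\le\frac{(2k+1)^n(2n+1)^k}{2^kk!}.$$
*The lower bound also holds for the number of non-congruent real critical configurations of any input near a regular simplex. The upper bound holds for all $1\le k\le n-2$.*

The remaining dimensions follow by duality, as in [5]. Put $q^*(S)=\langle S,Q^{-1}(S)\rangle$. For general $B$, every $S=Q(B-G)$ has rank $m-k$, and $SG=0$ says precisely that $S$ is critical for $q^*$ with input $Q(B)$. So $(q,k)$ and $(q^*,m-k)$ have the same degree and monodromy.

The criterion $q^*$ is invariant under relabelling, and thus has the form (1). Inversion preserves the operators with $\alpha=0$, so $q^*$ also has $\alpha\ne0$. Restricting (1) to matrices supported on $n'$ of the points leaves its coefficients unchanged.

We may now assume $k\le m/2$. Put $k'=\min(k,\lfloor n^{1/3}\rfloor)$ and $n'=n-k+k'\ge n/2$. Dualize, restrict to $n'$ points, and dualize again. The result is a problem of rank $k'$ on $n'$ points, to which Theorems 8 and 9 apply for large $n$. Lemmas 2 and 3 give
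$$\log M(q,k)\ge\big(\tfrac12-o(1)\big)n\log(2k'+1)\ge\big(\tfrac16-o(1)\big)n\log(2k+1),$$
uniformly in $k$. In the other direction, $(2n+1)^k/(2^kk!)\le e^{n+1/2}\le3^n$ for $n\ge6$.

**Theorem 10.** *Let $n$ exceed an absolute constant, let $1\le k\le n-2$, and put $j=\min(k,n-1-k)$. Every criterion (1) with $\alpha\ne0$ satisfies*
$$(2j+1)^{n/7}\le M(q,k)\le N(q,k)\le(2j+1)^{2n}.$$

For a non-Euclidean metric, the s-stress optimum in unrestricted dimension has rank between $1$ and $n-2$. Indeed, a small simplex improves on rank zero, and full rank would force $S=0$. For large $n$, any spectral algorithm of order less than $3^{n/7}$ therefore fails to find the nearest Euclidean distance matrix for almost every non-Euclidean metric.

## 8 Example calculations

The dataset of [20] has $n=296$ items, so each cutoff criterion is solved by an eigenproblem of order 295. Table 1 gives the order required by the s-stress on generic data of this size. By Theorem 8, it equals $N$. The first row uses the count $(3^{n-1}-1)/2$ of [5], valid when $3\nmid n$. The other rows use (13) and Theorem 9; the listed cluster sizes satisfy (12) with $\alpha/\gamma=148$.

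| Dimension | $n_0;\ n_1,\dots,n_k$ | Least order |
|---|---|---|
| 1 | not needed | $(3^{295}-1)/2\approx2.8\times10^{140}$ |
| 2 | 58; 59, 60 | between $10^{201}$ and $10^{212}$ |
| 3 | 44; 41, 42, 43 | between $10^{242}$ and $10^{257}$ |

**Table 1:** Least order of a spectral algorithm that minimizes the s-stress exactly for 296 generic items.

Weighting the pairs does not produce a cutoff criterion. Suppose that positive weights $w_{ij}$ did. Evaluating at $R=xx^T$ would give an identity
$$\sum_{i<j}w_{ij}(x_i-x_j)^4=(x^TWx)^2,$$
with $W$ positive semidefinite and of zero row sums. The coefficients of $x_i^3x_j$ force $W_{ij}<0$ for $i\ne j$. The coefficient of $x_1x_2x_3x_4$ is then positive on the right and zero on the left. Every positively weighted s-stress thus falls under the second case of Theorem 6.

The exponent $1/36$ comes from Lemma 4, and we have not tried to optimize it. We leave open whether every criterion that is not a cutoff criterion requires order $2^{\Omega(n)}$ in some dimension. Theorem 10 confirms this for the criteria that treat all items alike.
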